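\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{infproblem}{Informal Problem}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\prema}{\textsc{Prema}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tX}{\underline{\mathbf X}}
\newcommand{\tYt}{\underline{\mathbf Y}^t}
\newcommand{\tYc}{\underline{\mathbf Y}^c}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}
\newcommand{\bP}{\mathbf P}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}
\newcommand{\cpd}[1]{[\![#1]\!]}

\begin{document}
\title{Tensor Data Recovery from Aggregated Views:\\
Which Entries Can Be Missing?}
\author{Claude}
\date{Autonomous unpublished manuscript}

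\IEEEtitleabstractindextext{%
\begin{abstract}
Aggregated records are seldom complete. The \prema\ model of Almutairi,
Kanatsoulis and Sidiropoulos reconstructs a rank-$R$ tensor from a temporal
and a contemporaneous aggregate. Its guarantee asks for a complete temporal
view, and for at least $R$ entries of the other view at every time tick. This
paper replaces both requirements. For the contemporaneous view, we attach a
threshold rank to every pattern of missing entries. Recovery fails above the
threshold. When the temporal view is identifiable, recovery succeeds up to the
threshold itself if the aggregation windows are disjoint and have at most four
ticks. It also does so for every aggregation matrix once the rank exceeds an
explicit bound. In the remaining cases the threshold is correct up to an
additive term whose order is optimal for general aggregation matrices. For the
temporal view, we prove identifiability under arbitrary deletions of less than
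half of each slab. With at most a quarter deleted, the rank may approach the
limit set by counting parameters.
\end{abstract}}
\maketitle

\section{Introduction}
\IEEEPARstart{A}{ggregated} reports have gaps. A retailer may hold monthly
sales for each store and weekly sales for each region. However, some items are
not carried by some stores, some regions skip a report, and occasionally a
whole week is lost. An analyst who wants weekly sales for each store must then
decide whether the surviving numbers still determine them.

Almutairi, Kanatsoulis and Sidiropoulos \cite{prema} approached this task by
modeling the fine data as a tensor with a canonical polyadic decomposition
(CPD) of rank $R$. Their method, \prema, fits one set of factors to both views.
They proved that the fit is exact if the monthly view is complete, the rank is
small enough, and every week of the regional view retains at least $R$ entries.

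These conditions leave most patterns undecided. A week with no data can be
harmless, since it is the difference between its month and the other weeks. On
the other hand, two weeks that each fall one entry short can be fatal. The
outcome depends on the positions of the entries as well as on their number.
This leads to our question: {\em Which entries of the two views can be lost
without losing the tensor?}

\begin{infproblem}[Disaggregation with Gaps]~
\begin{itemize}
\item {\bf Given:} the aggregation rules, and the positions of the available
entries in both views.
\item {\bf Find:} the ranks at which those entries determine the fine data.
\end{itemize}
\end{infproblem}

We answer by comparing the tensor model with an unstructured linear model. The
linear model has a threshold rank that is easy to compute, and the tensor model
can never exceed it. Our main result says when the tensor model attains it.
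The paper makes the following contributions:
\begin{itemize}
\item {\bf Characterization:} given an identifiable temporal view, we obtain a
necessary and sufficient condition for recovery. It holds at all ranks for
short disjoint windows, and at large ranks for arbitrary temporal aggregation.
Otherwise it is exact up to an additive term.
\item {\bf Incomplete temporal view:} we prove identifiability under arbitrary
deletions of any fraction below one half of each slab.
\item {\bf Sharpness:} examples show that the additive term has the right order
in general, and that the fraction one half cannot be reached.
\end{itemize}

Section~\ref{sec:back} collects background and earlier results.
Section~\ref{sec:main} states the guarantees, Section~\ref{sec:ex} tests their
limits, and Section~\ref{sec:con} concludes. Full proofs are in the appendices.

\section{Background \& Related Work}\label{sec:back}
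Table~\ref{tab} lists the recurring notation.

\begin{table}[t]
\caption{Symbols and Definitions}\label{tab}
\centering
\begin{tabular}{c|l}
\hline\hline
Symbol & Definition\\ \hline
$[n]$ & The set $\{1,\dots,n\}$\\
$\odot$, $\circledast$ & Khatri-Rao and Hadamard products\\
$\bU,\bV,\bW$ & Aggregation matrices\\
$\Omega^t$ & Observed positions of $\tYt$\\
$\Omega_k$ & Observed cells of $\tYc$ at tick $k$\\
$\delta_k$ & The deficit $R-|\Omega_k|$\\
$R_c$ & Threshold rank of the pattern $(\Omega_k)$\\
$d$ & Largest nullity of a cluster of deficient ticks\\
\hline\hline
\end{tabular}
\end{table}

\subsection{Tensor Algebra}
We write $\tX=\cpd{\bA,\bB,\bC}\in\R^{I\times J\times K}$ when
\[
\tX(i,j,k)=\sum_{r=1}^R\bA(i,r)\bB(j,r)\bC(k,r).
\]
Fixing one index gives a {\em slab}, and fixing the third gives a {\em frontal}
slab. A property is {\em generic} if it holds outside a proper algebraic subset
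of the complex parameter space. The real points of such a subset have measure
zero. Hence generic properties hold almost surely when $(\bA,\bB,\bC)$ has an
absolutely continuous distribution, which we assume throughout.

\smallskip\noindent{\bf From local to global uniqueness:}
We use the following result of Massarenti and Mella, in the affine form
discussed in \cite{bc}.

\begin{theorem}\label{thm:mm}
\cite[Theorem 1.5]{mm} Let $Z$ be an irreducible algebraic cone spanning
$\C^M$. Suppose that its tangent spaces at $R+1$ generic points are linearly
independent. Suppose also that the Gauss map, which sends $[z]\in\mathbb P(Z)$
to the tangent space at $z$, is generically finite. Then a sum of $R$ generic
points of $Z$ has only one expression as a sum of $R$ points of $Z$, up to
order.
\end{theorem}

\subsection{Disaggregation Problem}
Let $\bU\in\R^{I_u\times I}$, $\bV\in\R^{J_v\times J}$ and
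$\bW\in\R^{K_w\times K}$ have full row rank, with $I_u<I$, $J_v\le J$ and
$K_w<K$. The temporal and contemporaneous views are
\[
\tYt=\cpd{\bA,\bB,\bW\bC},\qquad \tYc=\cpd{\bU\bA,\bV\bB,\bC}.
\]
We call $k\in[K]$ a {\em tick} and $e\in[I_u]\times[J_v]$ a {\em cell}. The
view $\tYt$ is observed on a set $\Omega^t$. At tick $k$, the view $\tYc$ is
observed on a set $\Omega_k$ of cells. \prema\ minimizes the total squared
error on the observed entries, over all factor triples with $R$ columns. The
data are noiseless, so the minimizers are the triples that fit exactly. The
guarantee we improve is the following, where all sides of $\tYt$ are at least
two.

\begin{theorem}\label{thm:prema}
\cite[Proposition 1]{prema} Suppose that $\tYt$ is fully observed, that
$|\Omega_k|\ge R$ for every $k$, and that
$R\le\frac1{16}\min\{IJ,IK_w,JK_w,16I_uJ_v\}$. Then, almost surely, every
minimizer reproduces $\tX$.
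\end{theorem}

\subsection{Related Work}
\noindent{\bf Coupled factorization:}
Theorem~\ref{thm:prema} builds on the analysis of hyperspectral image fusion in
\cite{stereo}. Other recovery results cover Tucker models \cite{tucker} and
views with individual components \cite{borsoi}, for fully observed views. The
rank bound in Theorem~\ref{thm:prema} comes from \cite{co}, and sharper
uniqueness results can be substituted for it. For example, a complete tensor
with sides $4\le n_1\le n_2\le n_3$ is generically identifiable up to rank
$n_1n_2n_3/(n_1+n_2+n_3-2)-n_3$ \cite[Corollary 6.2]{bco}. Such a substitution
leaves both assumptions on missing entries in place.

\smallskip\noindent{\bf Tensor completion:}
For an incomplete temporal view, \cite{prema} points to results on fiber
sampling \cite{fiber}, regular sampling \cite{regular} and random sampling
\cite{aw}. Cruickshank {\em et al.} \cite{cmnt} treat completion as a rigidity
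problem. Hamaguchi and Tanigawa \cite{ht} use that approach to obtain nearly
tight sample bounds for random entries at fixed rank. We follow these two works
in studying a coordinate projection of the rank-one tensors, and \cite{ht} in
applying Theorem~\ref{thm:mm} to it. Our patterns are deterministic, and our
ranks grow with the tensor. We also use the stationarity argument of
\AA dlandsvik \cite{ad} and Nenashev \cite{nen}, as developed by Blomenhofer
and Casarotti \cite{bc}.

\smallskip\noindent{\bf Codes with prescribed zeros:}
Inequality \eqref{eq:hall} below is the Hall-type condition of Dau, Song and
Yuen \cite{dsy}. It is known to be sufficient for unstructured generic matrices
\cite{bgm}, for Vandermonde matrices \cite{lovett,yh}, and for polynomial codes
with independent evaluation points \cite{bdg}. In these families each row has
its own variables. The rows of a Khatri-Rao product share variables, a setting
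raised as an open direction in \cite{bdg}. Handling this dependence is the main
task in Proposition~\ref{prop:main}.

\section{Proposed Recovery Guarantees}\label{sec:main}
We first make the question precise and define the threshold. We then treat
missing entries in $\tYc$ and in $\tYt$, in that order.

\subsection{Problem \& Model Overview}
We say that \prema\ {\em succeeds} at rank $R$ if, almost surely, every
minimizer reproduces $\tX$. It {\em fails} if, almost surely, some minimizer
gives a different tensor. In that case the observations themselves are
ambiguous, whatever algorithm is used.

\begin{problem}[Disaggregation with Gaps]~
\begin{itemize}
\item {\bf Given} $\bU,\bV,\bW$, the sets $\Omega^t,\Omega_1,\dots,\Omega_K$,
and a rank $R$.
\item {\bf Decide} whether \prema\ succeeds or fails.
\end{itemize}
\end{problem}

The temporal view is {\em identifiable} at rank $R$ if, almost surely, its
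entries on $\Omega^t$ determine $(\bA,\bB,\bW\bC)$ up to a common column
permutation and compensating column scalings.

\subsection{Formulation}
Once $\bA$, $\bB$ and $\bW\bC$ are known, the error $\bD$ in an exact fit of
$\bC$ satisfies
\begin{equation}\label{eq:lin}
\bW\bD=\mathbf 0,\qquad (\bP\bD^T)(e,k)=0\quad(e\in\Omega_k,\ k\in[K]),
\end{equation}
where $\bP=(\bV\bB)\odot(\bU\bA)$. Now let $\bP\in\C^{I_uJ_v\times R}$ be
arbitrary. We say that $\bP$ {\em resolves} the pattern if \eqref{eq:lin}
forces $\bD=\mathbf 0$. The {\em threshold rank} $R_c$ is the largest number of
columns of a resolving matrix, or zero if there is none.

Since $\ker\bW\neq\{0\}$, a resolving matrix has independent columns, so
$R_c\le I_uJ_v$. Resolving is a Zariski open property, and it survives the
deletion of a column. Therefore a generic unstructured $\bP$ resolves the
pattern exactly when $R\le R_c$. In particular, this inequality can be tested
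by one rank computation with a random $\bP$.

A tick is {\em deficient} if $\delta_k=R-|\Omega_k|$ is positive. Link two
deficient ticks when some row of $\bW$ is nonzero at both, and call the
connected components {\em clusters}. Define
\[
d=\max_{G}\ \dim\ker\bW(:,G),
\]
where $G$ runs over the clusters, and put $d=0$ if there are none.

The {\em windows} are the supports of the rows of $\bW$. If they are disjoint
and have at most $w\ge2$ ticks, then $d\le w-1$, however long the record is.

\subsection{Identifiability Analysis}
\begin{proposition}\label{prop:main}
Let the sets $\Omega_1,\dots,\Omega_K$ be arbitrary.
\begin{enumerate}
\item[(a)] If $R>R_c$, then \prema\ fails.
\item[(b)] Suppose that $R\le R_c$ and that the temporal view is identifiable
at rank $R$. Then \prema\ succeeds under any one of these conditions:
\begin{enumerate}
\item[(i)] $R\ge(d-1)(I_u+J_v)$;
\item[(ii)] $R\le R_c-d+2$;
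\item[(iii)] the windows are disjoint, and each contains at most four deficient
ticks.
\end{enumerate}
\item[(c)] For disjoint windows, $R\le R_c$ if and only if every deficient tick
lies in a window and
\begin{equation}\label{eq:hall}
\sum_{k\in S}\delta_k+\Big|\bigcap_{k\in S}\Omega_k\Big|\le R
\end{equation}
for every nonempty set $S$ of deficient ticks in a common window.
\end{enumerate}
\end{proposition}

Theorem~\ref{thm:prema} falls under the case with no deficient ticks, where
$d=0$ and its rank bound makes the temporal view identifiable \cite{co}.
Part (c) is a form of the known criterion for unstructured matrices
\cite{dsy,bgm}. The new content is part (b).

\smallskip\noindent{\bf Proof sketch:}
A nonzero solution of \eqref{eq:lin} gives a second exact fit, which yields
(a). For (b), we need a resolving $\bP$ whose columns are rank-one matrices.
Under (i), we start from an unstructured $\bP$ and exchange its columns one at
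a time. An exchange could only be obstructed by a low-rank bilinear form that
vanishes on all the other columns, and there is none. Under (ii), a
stationarity argument turns an ambiguity of the tensor model into an ambiguity
of every linear model of slightly larger rank. Under (iii), we degenerate one
column and use induction on $R$. Appendix~\ref{app:main} gives the full proof.

\subsection{Missing Entries in the Temporal View}
The next result verifies the hypothesis of part (b) from slab counts alone. It
allows entire time series to be absent.

\begin{proposition}\label{prop:temp}
Suppose that every slab of $\tYt$, in each of the three modes, has at most a
fraction $p<1/2$ of its entries missing. Put $\theta=1-p$ if $p\le1/4$, and
$\theta=1-2p$ otherwise. Then the temporal view is identifiable at every rank
\begin{equation}\label{eq:temp}
R\le \theta\,\frac{IJK_w}{I+J+K_w}-I-J .
\end{equation}
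\end{proposition}

\noindent{\bf Proof sketch:}
We track how an infinitesimal ambiguity moves the first two factors. After
fewer than $I+J$ further components are added, these motions stabilize to a
fixed subspace. That subspace would affect fewer observed entries than the slab
counts permit. Theorem~\ref{thm:mm} then gives global uniqueness.
Appendix~\ref{app:temp} gives the full proof.

\smallskip
Since $R_c\le I_uJ_v$, the two propositions combine into a complete answer for
a range of formats.

\begin{corollary}\label{cor}
Let the windows be disjoint, with at most four ticks each. Let $\Omega^t$ be as
in Proposition~\ref{prop:temp}, and suppose that the right side of
\eqref{eq:temp} is at least $I_uJ_v$. Then, for every rank and every pattern
$(\Omega_k)$, \prema\ succeeds if the condition in
Proposition~\ref{prop:main}(c) holds, and fails otherwise.
\end{corollary}

\section{Examples \& Sharpness}\label{sec:ex}
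\subsection{A Retail Format}
Take $93$ stores, $50$ items and $392$ weeks, aggregated into $18$ areas and
into $98$ four-week periods. This is close to the formats used in
\cite{prema}. Theorem~\ref{thm:prema} covers $R\le290$, and substituting
\cite{bco} extends this to $R\le I_uJ_v=900$. Both need a complete temporal
view and no deficient week. For $p=1/4$, the right side of \eqref{eq:temp}
exceeds $1275$. Corollary~\ref{cor} therefore decides every rank and every
pattern in $\tYc$, with up to a quarter of each slab of $\tYt$ deleted.

\subsection{Number and Position of the Entries}
Let every tick have $\mu$ observed cells, and let disjoint windows of length
$w\ge2$ cover the ticks. If the ticks of each window observe the same cells,
then \eqref{eq:hall} gives $R_c=\mu$. If they observe disjoint sets of cells,
it gives $R_c=\lfloor w\mu/(w-1)\rfloor$.

For any $\bW$, the matrices with $\bW\bD=\mathbf 0$ form a space of dimension
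$R(K-K_w)$. Success therefore requires at least that many entries of $\tYc$.
This minimum is attained whenever $R\le I_uJ_v$ and the temporal view is
identifiable. Leave empty $K_w$ ticks whose columns in $\bW$ are independent,
and observe $R$ cells at every other tick. Then $d=0$ and $R\le R_c$.
Theorem~\ref{thm:prema} requires $RK$ entries.

\subsection{Overlapping Windows}
For general $\bW$, some side condition is needed in
Proposition~\ref{prop:main}(b). Let $I_u=J_v=m$ with $m\ge4$ even, and regard
the cells as the edges of a complete bipartite graph. Choose an Euler circuit
$x_0,\dots,x_K$, where $K=m^2$. At tick $k$, observe only the edge
$x_{k-1}x_k$. Whenever $s<s'$ are consecutive visits to a vertex, let $\bW$
have a row that sums the ticks $s+1,\dots,s'$. These rows are independent,
because their last ticks differ. The equation $\bW\bD=\mathbf 0$ says that
\[
\bD(k,:)=\phi(x_k)-\phi(x_{k-1})
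\]
for a function $\phi$ from the vertices to $\C^R$. Hence $d\le2m-1$.

For $r\in[m/2]$, the cells $(i,j)$ with $j-i\in\{2r,2r+1\}$ modulo $m$ form a
Hamiltonian cycle. Take the indicators of these disjoint cycles as the columns
of $\bP$. Then \eqref{eq:lin} makes each coordinate of $\phi$ constant, so
$R_c\ge m/2$.

Now let $R=2$ and $\bP((i,j),r)=a_{ir}b_{jr}$. Put
$\phi(i)=(0,a_{i1}/a_{i2})$ on the row vertices and
$\phi(j)=(b_{j2}/b_{j1},0)$ on the column vertices. Both vectors have inner
product $a_{i1}b_{j2}$ with row $(i,j)$ of $\bP$. This gives a nonzero solution
of \eqref{eq:lin}, which is the usual ambiguity of matrix factorization. Thus
\prema\ fails at rank two, although $R_c-2\ge(d-7)/4$. The margin in (ii) must
therefore grow linearly with $d$.

\subsection{Limits for the Temporal View}
Identifiability requires $|\Omega^t|\ge R(I+J+K_w-2)$. If exactly a fraction
$p\le1/4$ of $\tYt$ is missing, this upper bound on $R$ exceeds the right side
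of \eqref{eq:temp} by at most $\frac32(I+J)$, for every $K_w$.

The value $p=1/2$ cannot be allowed. Let all sides be even, and observe the
positions $(i,j,l)$ with $i+j+l$ even. Multiplying the rows of the three
factors by $(-1)^i$, $(-1)^j$ and $(-1)^l$ changes no observed entry, so the
view is not identifiable even at rank one.

\section{Conclusions}\label{sec:con}
We studied which gaps in two aggregated views are compatible with exact
recovery. The findings are:
\begin{itemize}
\item {\bf Contemporaneous view:} recovery is governed by the threshold $R_c$
of an unstructured linear model, and many ticks may have fewer than $R$
entries.
\item {\bf Temporal view:} a constant fraction of every slab may be deleted
arbitrarily, at ranks near the parameter count.
\end{itemize}
Two cases are not settled here. For disjoint windows of length $w\ge5$, the
ranks $R_c-w+3<R\le R_c$ remain open when $R<(w-2)(I_u+J_v)$. Also, our
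positive results assume that the temporal view is identifiable on its own. The
guarantees concern global minimizers, and make no claim about the convergence
of an algorithm.

\appendices
\section{Auxiliary Lemmas}\label{app:aux}
We work over $\C$ in all three appendices, except where real factors are
mentioned.

\begin{lemma}\label{lem:gp}
The restrictions of $s$ generic rank-one matrices to a set $Q$ of positions
span a space of dimension $\min\{s,|Q|\}$.
\end{lemma}
\begin{IEEEproof}
The restrictions of all rank-one matrices span $\C^Q$, so a generic one avoids
any given proper subspace. Apply this repeatedly.
\end{IEEEproof}

The next lemma is the stationarity argument of \cite{ad,nen,bc}, adapted to a
torus and to a projection. Let $x$ range over $(\C^*)^n$, and let $\Phi(x)$ be
a linear map on a space $\mathcal H$, depending polynomially on $x$. Assume
that $\Phi(g\circledast x)=\Lambda(g)\Phi(x)$ with $\Lambda(g)$ invertible, for
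all $g\in(\C^*)^n$. A {\em relation} among $x_1,\dots,x_s$ is a tuple
$(h_r)\in\mathcal H^s$ with $\sum_r\Phi(x_r)h_r=0$. Fix a linear map $\pi$ on
$\mathcal H$. Let $F_s$ be the space of values $\pi(h_1)$ over all relations,
and let $f_s$ be its dimension for generic points.

\begin{lemma}\label{lem:stat}
We have $f_s\le f_{s+1}$. If equality holds, there is a fixed subspace $F$ with
the following property. For $s$ or $s+1$ generic points, and for each index
$r$, the values $\pi(h_r)$ over all relations form exactly $F$.
\end{lemma}
\begin{IEEEproof}
Take $s+1$ generic points and delete $x_j$, where $j\ge2$. The space $F_s$ of
the remaining points lies in $F_{s+1}$. If the dimensions agree, then
$F_{s+1}$, viewed as a rational map to a Grassmannian, does not depend on
$x_j$. So it depends on $x_1$ alone. Multiplying all points by the same $g$
preserves the relations, so it is constant. Symmetry gives the claim for every
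$r$.
\end{IEEEproof}

In the third lemma, the {\em rank} of a linear form in a matrix variable is the
rank of its coefficient matrix. The first paragraph of the proof is a standard
count for systems of forms of high rank.

\begin{lemma}\label{lem:rank}
Let $T(z)$ be a matrix with $n$ columns whose entries are linear forms in
$z\in\C^{I_u\times J_v}$. Suppose that every nonzero form in the span of the
entries has rank at least $n$. If $T(z)$ has rank $n$ for some $z$, then it has
rank $n$ for some $z=ab^T$.
\end{lemma}
\begin{IEEEproof}
Put $\ell=I_u+J_v$. Let $\mathcal G$ be a subspace of the span of the entries,
of dimension $c\le n$. We first show that
\begin{equation}\label{eq:codim}
\dim\{(a,b):a^Tgb=0\text{ for all }g\in\mathcal G\}\le \ell-c .
\end{equation}
Let $h(a)=\dim\{g\in\mathcal G:a^Tg=0\}$. The pairs $([g],a)$ with $a^Tg=0$
form a set of dimension at most $(c-1)+(I_u-n)\le I_u-1$. Hence the set of $a$
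with $h(a)=h$ has dimension at most $I_u-h$. For each such $a$, the vector $b$
ranges over a space of dimension $J_v-c+h$. This proves \eqref{eq:codim}.

Suppose that the largest rank of $T(ab^T)$ is $s<n$. Multiply $T$ on both sides
by generic constant matrices to make it square of size $s+1$. It is then
invertible for some $z$, its largest rank at the points $ab^T$ is still $s$,
and its entries remain in the original span. Let $\mathcal M$ be the linear
space of all values $T(z)$.

For generic $(a,b)$, the kernel of $T(ab^T)$ is a point of $\mathbb P^s$. Let
$\Gamma$ be the closure of the image of this kernel map, which is irreducible.
Let $\Gamma^\circ\subset\Gamma$ be the dense open set on which
$\dim(\mathcal M\gamma)$ takes its largest value $c$. For
$[\gamma]\in\Gamma^\circ$, the entries of $T(z)\gamma$ span a space of forms of
dimension $c\le n$. By \eqref{eq:codim}, the fiber of the kernel map over
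$[\gamma]$ has dimension at most $\ell-c$. Therefore $\dim\Gamma\ge c$.

The set
\[
\Sigma=\{(M,[\gamma])\in\mathcal M\times\Gamma^\circ:M\gamma=0\}
\]
is a vector bundle over $\Gamma^\circ$ with fibers of dimension
$\dim\mathcal M-c$. So it is irreducible, of dimension at least
$\dim\mathcal M$. Its projection to $\mathcal M$ has a fiber consisting of one
point, namely the fiber over $T(ab^T)$ for generic $(a,b)$. By the fiber
dimension theorem, the projection has dense image. Thus every matrix in
$\mathcal M$ is singular, a contradiction.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:main}}\label{app:main}
\subsection{Part (a), and a Reduction for Part (b)}
Let $R>R_c$ and $R'=\min\{R,IJ\}$. Since $R_c\le I_uJ_v<IJ$, we have $R'>R_c$.
So for $\bP=(\bV\bB)\odot(\bU\bA)$, system \eqref{eq:lin} has a real solution
$\bD\ne\mathbf 0$ supported on the first $R'$ columns. The triple
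$(\bA,\bB,\bC+\bD)$ fits all observations. By Lemma~\ref{lem:gp}, the first
$R'$ columns of $\bB\odot\bA$ are almost surely independent. Hence
$\cpd{\bA,\bB,\bD}\ne0$, which proves (a).

Under the hypotheses of (b), every minimizer can be permuted and rescaled to
the form $(\bA,\bB,\bC+\bD)$, with $\bD$ satisfying \eqref{eq:lin}. The
matrices $\bU\bA$ and $\bV\bB$ are generic, because $\bU$ and $\bV$ have full
row rank. It therefore suffices to show that a generic Khatri-Rao product
resolves the pattern.

For such a product, Lemma~\ref{lem:gp} forces $\bD(k,:)=0$ at every tick that
is not deficient. The remaining equations split over the clusters. Fix a
cluster $G$, and let $\mathcal K=\ker\bW(:,G)$ have dimension $n\le d$. We may
assume $n\ge1$. For $z\in\C^{I_u\times J_v}$ and $\gamma\in\mathcal K$, put
\[
z\diamond\gamma=\big(z(e)\gamma(k)\big)_{k\in G,\ e\in\Omega_k}.
\]
Call $(z_1,\dots,z_s)$ {\em free} if $\sum_rz_r\diamond\gamma_r=0$, with all
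$\gamma_r\in\mathcal K$, forces all $\gamma_r=0$. This is an open condition.
The columns of a resolving matrix are free, so free $s$-tuples exist for every
$s\le R_c$. We must find a free $R$-tuple of rank-one matrices.

\subsection{Condition (i)}
We show by induction on $t$ that a generic $R$-tuple is free when its first $t$
members have rank one and the others are unstructured. The case $t=0$ holds
because $R\le R_c$. Assume the claim for $t-1$, and take a generic tuple of
that kind.

No nonzero form of rank less than $n$ vanishes at all $z_r$ with $r\ne t$. This
is trivial for $n=1$. For $n\ge2$, the forms of rank less than $n$ are products
of two factors with $n-1$ columns, and one scaling is redundant. They thus form
a closed cone of dimension at most $(n-1)(I_u+J_v)-1\le R-1$. A nonzero form
does not vanish at a generic matrix, nor at a generic rank-one matrix. So each
of the $R-1$ conditions lowers the dimension of the cone, until it is $\{0\}$.

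Define $T(z)$ as the linear map
\[
\gamma\in\mathcal K\ \longmapsto\ z\diamond\gamma
\quad\text{modulo}\quad\sum_{r\ne t}z_r\diamond\mathcal K .
\]
Its entries are linear forms in $z$ that vanish at every $z_r$ with $r\ne t$.
Every nonzero form in their span therefore has rank at least $n$. Also,
$T(z_t)$ is injective. By Lemma~\ref{lem:rank}, $T(ab^T)$ is injective for some
$a,b$. Replacing $z_t$ by $ab^T$ keeps the tuple free, which completes the
induction.

\subsection{Condition (ii)}
Apply Lemma~\ref{lem:stat} with $\mathcal H=\mathcal K$,
$\Phi(a,b)\gamma=ab^T\diamond\gamma$, and $\pi$ the identity. Suppose that a
generic $R$-tuple of rank-one matrices is not free. Then $f_R\ge1$ by symmetry.

Let $s\ge R$ be the least index with $f_{s+1}\in\{f_s,n\}$. If $s>R$, then
$1\le f_R<\dots<f_s\le n-1$. In all cases,
\[
s\le\max\{R,R+n-2\}\le R_c .
\]
Put $F=\mathcal K$ if $f_{s+1}=n$, and otherwise take $F$ from
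Lemma~\ref{lem:stat}. For generic rank-one $z_1,\dots,z_s$, consider
$E=\sum_{r\le s}z_r\diamond F$. There is a nonzero relation among these $s$
points with all its members in $F$, so $\dim E<s\dim F$. The relations among
$s+1$ points show that $z\diamond F\subset E$ for generic rank-one $z$. By
linearity, this inclusion holds for every matrix $z$. Hence no $s$-tuple of
matrices is free, contradicting $s\le R_c$.

\subsection{Condition (iii) and Part (c)}
Let the windows be disjoint. For a set $Q$ of cells, put
\[
\mathcal N(Q)=\{y\in\C^R:\bP(e,:)\,y=0\text{ for all }e\in Q\}.
\]
If $\bP$ is a generic matrix or a generic Khatri-Rao product, this space has
dimension $\max\{R-|Q|,0\}$. Absorb the nonzero weights of $\bW$ into the rows
of $\bD$. Then $\bP$ resolves the pattern exactly when two things hold: every
deficient tick lies in a window, and the spaces $\mathcal N(\Omega_k)$ of the
deficient ticks in each window are linearly independent. The spaces with
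$k\in S$ all lie in $\mathcal N(\bigcap_{k\in S}\Omega_k)$. Comparing
dimensions shows that \eqref{eq:hall} is necessary.

For sufficiency we need a combinatorial fact. Call a set $H$ of cells
{\em separable} if there are real numbers $u_i,v_j$ such that $u_i+v_j$ is
negative on $H$ and positive elsewhere.
\begin{itemize}
\item A rectangle, meaning a product of a set of rows and a set of columns, is
separable. Use $-1$ on its rows and columns, and $2$ on the others.
\item A union of whole rows and part of one further row is separable. Use
$u_i=-2$ on the whole rows, $0$ on the further row, and $2$ elsewhere. Use
$v_j=-1$ on the selected columns and $1$ elsewhere.
\end{itemize}
The second example also works with rows and columns exchanged.

\begin{lemma}\label{lem:sep}
Let $\Omega_1,\dots,\Omega_m$ be sets of cells, with $2\le m\le4$. Suppose that
none contains another, and that no cell lies in all of them. Then some
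separable set meets exactly $m-1$ of them.
\end{lemma}
\begin{IEEEproof}
Suppose not. A single cell is separable, so every cell lies in at most $m-2$ of
the sets. Choose a union $H_0$ of whole rows, possibly empty, such that
$\mathcal A=\{k:\Omega_k\cap H_0=\emptyset\}$ is nonempty and as small as
possible. Every row then meets all or none of the sets indexed by $\mathcal A$.

Consider a row that meets them, and call its intersections with them
{\em traces}. For each $k\in\mathcal A$, the trace of $k$ contains the trace of
another index in $\mathcal A$. Otherwise $H_0$, together with the cells of this
row outside $\Omega_k$, would meet all the sets except $\Omega_k$. So every
inclusion-minimal trace belongs to at least two indices, and
$|\mathcal A|\ge2$.

If $|\mathcal A|=2$, the two sets agree in every row, which is excluded. If
$|\mathcal A|=3$, a row has only one minimal trace, and its cells lie in three
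sets, which is also excluded. Hence $|\mathcal A|=m=4$. As no cell lies in
three sets, every row that meets the sets has two disjoint traces, each
belonging to two indices.

Call a cell {\em used} if it lies in some $\Omega_k$. Each used cell lies in
exactly two sets, and so splits $\{1,2,3,4\}$ into two pairs. We have shown
that the splitting is the same for all used cells of a row. The same argument
applies to columns. Since the sets are distinct, there are two used cells with
different splittings. They are opposite corners of a $2\times2$ rectangle whose
other corners are unused. Two pairs from different splittings share exactly one
index. So this rectangle meets exactly three sets, a contradiction.
\end{IEEEproof}

Now let $\Omega_1,\dots,\Omega_m$ have positive deficits and satisfy
\eqref{eq:hall}. We prove that the spaces $\mathcal N(\Omega_k)$ are
independent for a generic matrix $\bP$ and, if $m\le4$, for a generic
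Khatri-Rao product. We treat both classes together, by induction on $R+m$. It
is enough to find one $\bP$ in the class for which
\begin{equation}\label{eq:sum}
y_k\in\mathcal N(\Omega_k)\ \ (k\in[m]),\qquad \sum_ky_k=0
\end{equation}
has only the zero solution. The claim is trivial for $m\le1$, which covers
$R=1$. Write $y_k=(y_k',\eta_k)$, where $\eta_k$ is the last coordinate, and
write $\mathcal N'$ for the spaces defined by the first $R-1$ columns of $\bP$.

\smallskip\noindent{\bf Case 1:} {\em Equality holds in \eqref{eq:hall} for some
$S$ with $2\le|S|<m$.} We merge these sets, as in \cite{lovett,yh}. By
induction, the spaces indexed by $S$ are independent. By dimension, their sum
is $\mathcal N(\bigcap_{k\in S}\Omega_k)$. Replace these sets by their
intersection. The new family is smaller and satisfies \eqref{eq:hall}, so
induction applies again.

\smallskip\noindent{\bf Case 2:} {\em Some cell $e$ lies in all the sets.} Take
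the first $R-1$ columns generic, and let the last column be the indicator of
$e$, which has rank one. The sets $\Omega_k\setminus\{e\}$ satisfy
\eqref{eq:hall} at rank $R-1$. In \eqref{eq:sum} we have
$y_k'\in\mathcal N'(\Omega_k\setminus\{e\})$, so all $y_k'$ vanish by
induction. The equation at $e$ then gives $\eta_k=0$.

\smallskip\noindent{\bf Case 3:} {\em Neither case applies.} No set contains
another, since $\Omega_k\subset\Omega_l$ would violate \eqref{eq:hall} for
$S=\{k,l\}$. After renumbering, choose a set $H$ that avoids $\Omega_1$ and
meets all the other sets. In the unstructured class, take the complement of
$\Omega_1$. In the Khatri-Rao class, take the separable set from
Lemma~\ref{lem:sep}.

Choose distinct weights $\omega(e)$, negative on $H$ and positive elsewhere. In
the Khatri-Rao class, choose them of the form $u_i+v_j$. A small perturbation
makes such weights distinct. Take the first $R-1$ columns generic, and let the
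last column be $z(e)=\epsilon^{\omega(e)}$ with $\epsilon>0$. It has rank one
in the Khatri-Rao class.

For $k\ge2$, let $e_k$ minimize $\omega$ on $\Omega_k$, so that
$\omega(e_k)<0$. Among the equations for $y_k$, subtract $z(e)/z(e_k)$ times
the equation at $e_k$ from the equation at each other cell $e$. Then divide the
equation at $e_k$ by $z(e_k)$. As $\epsilon\to0$, the coefficients of the
resulting system converge to those of
\begin{gather*}
y_1'\in\mathcal N'(\Omega_1),\qquad \sum_ky_k=0,\\
y_k'\in\mathcal N'(\Omega_k\setminus\{e_k\}),\quad\eta_k=0\qquad(k\ge2).
\end{gather*}
At rank $R-1$, the deficits of these sets are
$\delta_1-1,\delta_2,\dots,\delta_m$. If $\delta_1=1$, then $y_1'=0$ and we
discard $\Omega_1$. The sets satisfy \eqref{eq:hall} at rank $R-1$. Indeed, if
$1\in S$, the left side has dropped by at least one. If $1\notin S$ and
$|S|\ge2$, the original inequality was strict, because Case 1 does not apply.
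Singletons always give equality.

By induction all $y_k'$ vanish, and then $\eta_1=0$ as well. So the limit
system has full column rank, and so does \eqref{eq:sum} for small $\epsilon$.
This proves (c) and (iii), and completes the proof. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:temp}}\label{app:temp}
Write $L=K_w$, $\Omega=\Omega^t$, $\sigma=IJL/(I+J+L)$ and $\rho=\theta\sigma$.
The hypothesis is $R+I+J\le\rho$. The triple $(\bA,\bB,\bW\bC)$ is generic,
because $\bW$ has full row rank.

For $x=(a,b,c)$ with nonzero entries, let $z(x)\in\C^\Omega$ have entries
$a_ib_jc_l$. Let $Z$ be the closure of the set of these vectors. It is an
irreducible cone, and it spans $\C^\Omega$ because its coordinates are distinct
monomials. Put
\[
\mathcal H=\{(u,v,t)\in\C^I\times\C^J\times\C^L:u_1=v_1=0\}.
\]
For $h\in\mathcal H$, let $\hat h\in\C^\Omega$ have entries $u_i+v_j+t_l$. The
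tangent space of $Z$ at $z(x)$ is the image of the map
$\Phi(x)h=\hat h\circledast z(x)$.

\subsection{Counting Affected Entries}
For a subspace $\mathcal E\subset\mathcal H$, let $n(\mathcal E)$ be the number
of observed positions at which $\hat h\ne0$ for some $h\in\mathcal E$. We claim
that
\begin{equation}\label{eq:count}
n(\mathcal E)\ge\rho\dim\mathcal E .
\end{equation}

Take a generic $(u,v,t)\in\mathcal E$. Let $u,v,t$ take $\nu_1,\nu_2,\nu_3$
distinct values, and put $\nu=\nu_1+\nu_2+\nu_3$. Let $q$ be the number of
distinct triples $(u_i,v_j,t_l)$ with zero sum that occur on $\Omega$. Every
element of $\mathcal E$ is constant on the level sets of $u,v,t$ and satisfies
the corresponding $q$ equations. Each equation is nonzero on $\mathcal H$, and
any two are independent. Hence
\[
\dim\mathcal E\le\nu-2-\min\{q,2\}.
\]

Select one frontal slab for each value of $t$. A pair $(i,j)$ gives a zero sum
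in at most one selected slab. Therefore
\begin{equation}\label{eq:slab}
n(\mathcal E)/(IJ)\ge(1-p)\nu_3-1 .
\end{equation}
At most $q$ selected slabs contain an observed zero sum, so also
$n(\mathcal E)/(IJ)\ge(1-p)(\nu_3-q)$. The analogous bounds hold in the other
two modes, and $\frac1{IJ}+\frac1{IL}+\frac1{JL}=\frac1\sigma$.

If $q\le1$, summing the second bound over the modes gives
\[
n(\mathcal E)/\sigma\ge(1-p)(\nu-3q)\ge(1-p)\dim\mathcal E .
\]
If $q\ge2$, summing \eqref{eq:slab} gives
\[
n(\mathcal E)/\sigma\ge(1-p)\nu-3\ge(1-p)\dim\mathcal E+1-4p .
\]
This proves \eqref{eq:count} for $p\le1/4$. For larger $p$, note that
$n(\mathcal E)/(IJ)\ge(1-2p)(\nu_3-1)$. This is trivial for $\nu_3=1$, and
follows from \eqref{eq:slab} otherwise. Summing gives
$n(\mathcal E)/\sigma\ge(1-2p)(\nu-3)$, which settles the remaining case
$q\ge2$.

\subsection{Independence of the Tangent Spaces}
Suppose that there is a nonzero relation among $R+1$ generic points. Apply
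Lemma~\ref{lem:stat} with $\pi(u,v,t)=(u,v)$. Every frontal slab has at least
$(1-p)IJ\ge\rho\ge R+1$ observed entries. By Lemma~\ref{lem:gp}, a relation
with all $\pi(h_r)=0$ is therefore zero. Hence $f_{R+1}\ge1$.

Since $f_s\le I+J-2$ for all $s$, there is an $s$ with $R+1\le s\le R+I+J-2$
and $f_s=f_{s+1}$. Put $m=s+1$, so that $m\le\rho$. Let $F$ be the subspace
from Lemma~\ref{lem:stat}, of dimension $f\ge1$. For generic points, define
\[
\mathcal T_j=\sum_{r\le j}\Phi(x_r)(F\oplus\C^L)\qquad(j=s,m).
\]
There is a nonzero relation among $m$ points with all its members in
$F\oplus\C^L$, so
\begin{equation}\label{eq:small}
\dim\mathcal T_m<m(f+L).
\end{equation}

Partition the observed positions of each frontal slab into {\em classes},
according to the linear functional $u_i+v_j$ that they define on $F$. For a
class $Q$, let $z_Q(a,b)\in\C^\Omega$ have entries $a_ib_j$ on $Q$ and zeros
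elsewhere. Let $z_l(a,b)$ be the sum of these vectors over the classes of slab
$l$. We claim that $\mathcal T_m$ contains every $z_Q(a_r,b_r)$ with $r\le m$.

Fix generic $x_1,\dots,x_s$, and put
\[
\mathcal V(a,b)=\mathcal T_s+\operatorname{span}\{z_l(a,b):l\in[L]\}.
\]
Choose $(u,v)\in F$ so that $u_i+v_j$ takes different values $\lambda_Q$ on the
different classes of each slab. Put $g=(u,v,0)$. For generic $x=(a,b,c)$,
Lemma~\ref{lem:stat} supplies a relation among $x_1,\dots,x_s,x$ whose last
member projects to $(u,v)$. Thus
\[
\sum_lc_l\,\hat g\circledast z_l(a,b)\in\mathcal V(a,b).
\]
The right side does not involve $c$. Varying $c$ gives
$\hat g\circledast z_l(a,b)\in\mathcal V(a,b)$ for every $l$ and generic
$(a,b)$.

Move a generic $(a,b)$ along the curve $a_ie^{\tau u_i}$, $b_je^{\tau v_j}$.
For small $\tau$, the point stays generic and $\dim\mathcal V$ is constant. The
derivative of $z_l$ along the curve is $\hat g\circledast z_l$, which lies in
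$\mathcal V$. So $\mathcal V$ has a smooth basis whose derivatives lie in
$\mathcal V$, and it is therefore constant along the curve. Hence
\[
\sum_{Q\text{ in slab }l}e^{\tau\lambda_Q}z_Q(a,b)\in\mathcal V(a,b)
\]
for all small $\tau$. The exponentials are linearly independent, so each
$z_Q(a,b)$ lies in $\mathcal V(a,b)$. Since
$\mathcal V(a_m,b_m)\subset\mathcal T_m$, the claim follows for $r=m$, and by
symmetry for all $r$.

The classes are disjoint, so Lemma~\ref{lem:gp} and \eqref{eq:small} give
\[
\sum_Q\min\{m,|Q|\}<m(f+L).
\]
Let $\beta$ be the number of classes with $|Q|\ge m$. Let $\mathcal E$ consist
of the $h\in F\oplus\C^L$ for which $\hat h$ vanishes on these classes. Each
class imposes one linear equation, so $\dim\mathcal E\ge f+L-\beta$. Then
\[
n(\mathcal E)\le\sum_{|Q|<m}|Q|<m(f+L-\beta)\le\rho\dim\mathcal E,
\]
contradicting \eqref{eq:count}. Thus the tangent spaces at $R+1$ generic points
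are independent.

\subsection{Global Uniqueness}
Any two parallel slabs are both observed on at least a fraction
$1-2p\ge\frac23\theta$ of their positions. Each slab has more than $\sigma$
positions, and $\rho\ge3$. So two parallel slabs share at least two observed
positions.

Suppose that $z(x)$ and $z(x')$ have the same tangent space. Their entrywise
ratio has the form $\alpha_i\beta_j\kappa_l$, and multiplication by it
preserves the space $\mathcal S$ of all arrays $u_i+v_j+t_l$ on $\Omega$. Take
$l\ne l'$, and two pairs $(i,j)\ne(i',j')$ observed in both frontal slabs.
Assume $i\ne i'$, the case $j\ne j'$ being symmetric. Every $y\in\mathcal S$
satisfies
\[
y_{ijl}-y_{ijl'}=y_{i'j'l}-y_{i'j'l'} .
\]
The indicator of the slab with first index $i$ lies in $\mathcal S$. Applying
the identity to its product with the ratio gives $\kappa_l=\kappa_{l'}$.
Likewise, $\alpha$ and $\beta$ are constant. So the Gauss map is injective on a
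dense open subset of $\mathbb P(Z)$.

Theorem~\ref{thm:mm} now applies. After a permutation, the $R$ rank-one terms
of any exact fit agree on $\Omega$ with the true terms. For each term, the
entrywise ratios of the factors satisfy $\alpha_i\beta_j\kappa_l=1$ on
$\Omega$. Since parallel slabs share an observed position, each of
$\alpha,\beta,\kappa$ is constant. The factors therefore agree up to
compensating scalings. \hfill$\blacksquare$

\end{document}
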